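# The Sharp Extent of Non-Uniqueness for Equilibrium HJB Equations in Time-Inconsistent Deterministic Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far apart two solutions to the equilibrium HJB equation of a finite-horizon, time-inconsistent deterministic linear-quadratic problem can be. Suppose that the running and terminal costs are nonnegative, and let $\Lambda$ bound the total variation of the preferences in Hilbert's projective metric. We prove that every solution with a continuous spatial gradient lies between the precommitment value $V^*$ and $\cosh^2(\Lambda/2)V^*$. We then construct problems with smooth coefficients whose classical solutions fill this range at the initial time, up to an arbitrarily small error. These problems have general two-time weights, and their dimension grows as the error decreases. In particular, the uniqueness theorem stated by Peng and Wei (2023) fails, and the best dimension-free bound on the ratio of two solutions is $\cosh^2(\Lambda/2)$.

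## 1 Introduction

A decision maker whose preferences change with time may later abandon a plan that she now regards as optimal. Following Strotz (1955), one treats her successive selves as players in a game and looks for an equilibrium. In continuous time, feedback equilibria are defined through spike variations and described by a nonlocal HJB equation (Ekeland and Lazrak, 2006; Björk and Murgoci, 2009; Yong, 2012). The predictive value of this equation depends on how large its set of solutions is.

For deterministic linear-quadratic (LQ) problems, Cai, Chen, Peng and Wei (2022) obtain existence and uniqueness among linear equilibria. Peng and Wei (2023) go further. They derive an equilibrium Bellman principle and a verification theorem, and they state that a solution which is twice continuously differentiable in the state must be quadratic, and hence unique.

In this paper we show that the last statement fails, and we find its optimal quantitative replacement. For nonnegative costs we measure time-inconsistency by a number $\Lambda$, which can be taken to be zero under exponential discounting. Writing $V^*$ for the precommitment value, we prove that every solution with a continuous spatial gradient satisfies

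$$V^*\le V\le \cosh^2(\Lambda/2)\,V^*$$

(Theorem 1). Any two solutions therefore agree up to a relative error of order $\Lambda^2$ as $\Lambda\to0$. Conversely, for all $\Lambda,\varepsilon>0$ there is a single problem, of dimension $O_\Lambda(\varepsilon^{-3})$, in which $V(0,x)/V^*(0,x)$ takes every value between $1+\varepsilon$ and $\cosh^2(\Lambda/2)-\varepsilon$ as $V$ ranges over the classical solutions (Theorem 2). The examples use the general two-time weights admitted by Peng and Wei, rather than a scalar discount function.

The main difficulty is the sharpness. A second solution does not suffice, because the solutions must be as far apart as the Bellman principle permits, and no singularity may form at any state. We begin with a scalar problem in which the net displacement of all equilibrium trajectories can be prescribed. We then build a chain of selves, each willing to waste slightly more than her successor, who would otherwise do the wasting for her. The chain satisfies the equilibrium equations up to errors of second order in the step size. Small copies of the scalar problem, run in parallel, remove these errors at a negligible cost in $\Lambda$.

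Several earlier results are related to ours. Uniqueness holds for classes of equilibrium HJB equations with nondegenerate noise (Yong, 2012; Lü, Ma and Wang, 2026a), and for open-loop equilibria of certain scalar LQ problems (Hu, Jin and Zhou, 2017). Multiple equilibria appear in the portfolio problem of Ekeland and Pirvu (2008). Lü, Ma and Wang (2026b) show that every smooth non-multiplicative discount function admits a model with two classical solutions. Their model has controlled diffusion, bounded data and a compact control set, so it is not an LQ problem. The closest quantitative result that we know is due to Kleinberg, Oren and Raghavan (2016): on a task graph, a sophisticated agent with present bias $b$ pays at most $b$ times the optimal cost, and this is tight. That loss is of first order in the bias. In our setting the quadratic structure reduces it to second order, and the constant is that of the Kantorovich (1948) inequality with condition number $e^\Lambda$.

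Our construction borrows three ideas. Passing through increasing frequencies on shrinking time intervals is the classical method of Cohen and Pliś for non-uniqueness in Cauchy problems (see Hörmander, 1983, Section 13.6). The use of passive variables to carry arbitrary functions is inspired by Métivier (1993). The chain of selves is a smooth version of the unravelling of sophisticated behaviour described by O'Donoghue and Rabin (1999).

Section 2 formulates the problem. Section 3 proves the bound for all solutions. Section 4 constructs the examples and establishes sharpness. Section 5 closes with two open questions.

## 2 Problem setting

For $(t,x)\in[0,T]\times\mathbb R^n$ and $u\in L^2((t,T);\mathbb R^m)$, consider

$$\dot y(s)=A(s)y(s)+B(s)u(s)+b(s),\qquad y(t)=x,\tag{1}$$

with the cost functional

$$J(t,x;u)=\int_t^T L(t,s,y(s),u(s))\,ds+K(t,y(T)).$$

Here

$$L(t,s,x,v)=\langle Qx,x\rangle+2\langle Sx,v\rangle+\langle Mv,v\rangle+2\langle q,x\rangle+2\langle\rho,v\rangle+l,$$

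with coefficients evaluated at $(t,s)$, and

$$K(t,x)=\langle G(t)x,x\rangle+2\langle g(t),x\rangle+g_0(t).$$

We make the following assumptions.

- **(A1)** $A,b\in L^1$ and $B\in L^2$.
- **(A2)** $Q,S,M,q,\rho,l$ and their derivatives in the first variable are continuous on $[0,T]^2$, and $G,g,g_0$ are $C^1$. The matrices $M,Q,G$ are symmetric, with $M>0$ and $Q,G\ge0$.

For $l=g_0=0$ this is the setting of Peng and Wei (2023). The terms $l$ and $g_0$ only add a function of $t$ to $J$ and to every solution below. We include them so that tracking costs can be written as nonnegative functions.

The derivative of the cost with respect to the evaluating self is

$$\dot J(t,x;u)=\int_t^T L_t(t,s,y(s),u(s))\,ds+K_t(t,y(T)).$$

By Fubini's theorem, $s\mapsto J(s,y(s);u)$ is absolutely continuous along any solution of (1), and

$$\frac{d}{ds}J(s,y(s);u)=-L(s,s,y(s),u(s))+\dot J(s,y(s);u)\quad\text{a.e.}\tag{2}$$

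Our last assumption measures the time-inconsistency.

- **(A3)** $L,K\ge0$, and there are continuous functions $\lambda_-\le\lambda_+$ such that, for all $(t,x,u)$,
$$\lambda_-(t)J(t,x;u)\le\dot J(t,x;u)\le\lambda_+(t)J(t,x;u).$$

We write

$$\lambda=\lambda_+-\lambda_-,\qquad \Lambda(t)=\int_t^T\lambda(s)\,ds.$$

Thus $\lambda$ bounds the speed at which the cost functional moves in Hilbert's projective metric. It is unchanged when each self multiplies her cost by a positive factor that is $C^1$ in $t$.

Define

$$H(\tau,t,x,p)=\min_v\big\{\langle p,A(t)x+B(t)v+b(t)\rangle+L(\tau,t,x,v)\big\}.$$

The equilibrium HJB equation is

$$V_t+H(t,t,x,\nabla_xV)=R(t,x),\qquad V(T,x)=K(T,x).\tag{3}$$

The error function $R(t,x)=\dot J(t,x;\bar u)$ is computed along the closed-loop trajectory of the minimizer

$$\bar u(t,x)=-M^{-1}(t,t)\Big(\tfrac12B^\top(t)\nabla_xV(t,x)+S(t,t)x+\rho(t,t)\Big).\tag{4}$$

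**Definition 1.** Let $V\in C([0,T]\times\mathbb R^n)$ with $\nabla_xV\in C([0,T)\times\mathbb R^n)$. We call $V$ a *solution* to (3) if from every $(t,x)$ there is a closed-loop trajectory $Y$ of (4), with control $u=\bar u(\cdot,Y(\cdot))\in L^2$, such that

$$V(s,Y(s))=J(s,Y(s);u),\qquad s\in[t,T].$$

This is the integral formulation of Peng and Wei (2023, Definition 3), with the continuity of the gradient made explicit. When closed-loop trajectories are unique, it suffices to impose the identity at $s=t$. No growth condition is assumed.

Our examples have smooth coefficients, and their solutions belong to a much smaller class.

**Definition 2.** A function $V$ is a *regular solution* if it satisfies (3) pointwise, is $C^\infty$ for $t<T$, and $V,V_t,\nabla_xV,D_x^2V$ are bounded and continuous on $[0,T]\times\mathbb R^n$.

For smooth coefficients, the feedback of a regular solution is Lipschitz in $x$. By (2) and (3), the difference $V(s,Y(s))-J(s,Y(s);u)$ is then constant along closed-loop trajectories, and it vanishes at $T$. Hence a regular solution is a solution. It also belongs to the class $WC^{1,2}$ in which Peng and Wei state uniqueness.

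## 3 The equilibrium Bellman principle and a bound for all solutions

Throughout this section, (A1)–(A3) hold. We set $\mathfrak m=1+|A|+|B|^2+|b|\in L^1(0,T)$.

### 3.1 The precommitment value

Let $U(\tau;t,x)$ be the value of the time-consistent problem with running cost $L(\tau,\cdot)$ and terminal cost $K(\tau,\cdot)$. Since $L,K\ge0$ and $M>0$, classical LQ theory applies. The minimum is attained, $U$ is a quadratic polynomial in $x$, and

$$U(\tau;t,x)=K(\tau,x)+\int_t^TH(\tau,s,x,\nabla_xU(\tau;s,x))\,ds.\tag{5}$$

Equation (5) is a system of ODEs for the coefficients of $U$. Its right-hand side is polynomial in the unknowns. Its coefficients are $C^1$ in $\tau$ and are bounded, together with their $\tau$-derivatives, by $C\mathfrak m(s)$. By differentiable dependence on parameters, $U_\tau$ exists and is continuous.

Define

$$V^*(t,x)=U(t;t,x)=\min_uJ(t,x;u),\qquad R^*(t,x)=U_\tau(t;t,x).$$

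By (5) and Fubini's theorem, $V^*$ has absolutely continuous coefficients and

$$V^*_t+H(t,t,x,\nabla_xV^*)=R^*(t,x)\quad\text{for a.e. }t.\tag{6}$$

Let $u^*$ minimize $J(t,x;\cdot)$. The cost of $u^*$ to the evaluator $\tau$ is at least $U(\tau;t,x)$, with equality at $\tau=t$. Therefore $R^*(t,x)=\dot J(t,x;u^*)$ for $0<t<T$.

**Lemma 1.** *If $0<t<T$ and $V^*(t,x)>0$, then every control $u$ satisfies*

$$\left|\frac{\dot J(t,x;u)}{J(t,x;u)}-\frac{R^*(t,x)}{V^*(t,x)}\right|\le\lambda(t)\sqrt{1-\frac{V^*(t,x)}{J(t,x;u)}}.$$

**Proof.** Fix $(t,x)$. Both $J$ and $\dot J$ are quadratic polynomials in $u$. They are therefore the restrictions to $\{1\}\times L^2$ of quadratic forms on $\mathbb R\times L^2$, and (A3) extends to these forms by homogeneity and continuity.

Let $[\cdot,\cdot]$ be the semi-inner product associated with $J$, and let $\|\cdot\|$ be its seminorm. Let $E$ be the symmetric bilinear form associated with $\dot J-\frac12(\lambda_++\lambda_-)J$. Then $|E(\xi,\xi)|\le\frac\lambda2\|\xi\|^2$, and polarization gives $|E(\xi,\eta)|\le\frac\lambda2\|\xi\|\|\eta\|$. For unit vectors,

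$$|E(\xi,\xi)-E(\eta,\eta)|=|E(\xi+\eta,\xi-\eta)|\le\lambda\sqrt{1-[\xi,\eta]^2}.$$

Take $\xi=(1,u)/\sqrt{J(t,x;u)}$ and $\eta=(1,u^*)/\sqrt{V^*}$. Optimality of $u^*$ gives $[(0,u-u^*),(1,u^*)]=0$. Hence $[\xi,\eta]^2=V^*/J(t,x;u)$. ∎

### 3.2 The Bellman inequality

The next lemma is one half of the equilibrium Bellman principle of Peng and Wei (2023, Theorem 1). We prove it at the regularity of Definition 1.

**Lemma 2.** *Let $V$ be a solution to (3). Let $\Theta\in C([0,T]\times\mathbb R^n)$ satisfy $\dot J(t,x;w)\ge\Theta(t,x)$ whenever $0<t<T$ and $J(t,x;w)=V(t,x)$. If $(y,u)$ solves the state equation on $[t_0,T]$ and $|u|\le C(1+|B|)$, then*

$$t\mapsto V(t,y(t))+\int_{t_0}^t\big[L(s,s,y,u)-\Theta(s,y)\big]ds$$

*is nondecreasing on $[t_0,T]$.*

**Proof.** Fix $T'<T$ and consider the tube $\{t_0\le s\le T',\ |x-y(s)|\le1\}$. On it, $\nabla_xV$ is bounded and uniformly continuous, and $|\bar u(s,x)|\le C(1+|B(s)|)$.

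Let $[t,t']\subset[t_0,T']$. Let $Y$ be the trajectory from $(t,y(t))$ given by Definition 1, and let $w$ be its control. If $t'-t$ is small, then $Y$ stays in the tube on $[t,t']$, where $|Y-y|\le C\int_t^{t'}\mathfrak m$. By (2),

$$V(t',Y(t'))-V(t,y(t))\ge\int_t^{t'}\big[\Theta(s,Y)-L(s,s,Y,w)\big]ds.$$

The mean value theorem and (1) give

$$V(t',y(t'))-V(t',Y(t'))=\int_t^{t'}\langle\nabla_xV(s,Y),B(u-w)\rangle\,ds+o(1)\int_t^{t'}\mathfrak m,$$

where $o(1)\to0$ as $t'-t\to0$, uniformly in $t$. Since $w$ attains the minimum in $H$,

$$\langle\nabla_xV(s,Y),B(u-w)\rangle\ge L(s,s,Y,w)-L(s,s,Y,u).$$

We add these relations and replace $Y$ by $y$ in $L$ and $\Theta$, which produces another error of the same form. This yields

$$V(t',y(t'))-V(t,y(t))\ge\int_t^{t'}\big[\Theta(s,y)-L(s,s,y,u)\big]ds-o(1)\int_t^{t'}\mathfrak m.$$

Summing over partitions whose mesh tends to zero proves the claim on $[t_0,T']$. Continuity extends it to $T$. ∎

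### 3.3 The bound

**Theorem 1.** *Suppose that (A1)–(A3) hold. Every solution $V$ to (3) satisfies*

$$V^*(t,x)\le V(t,x)\le\cosh^2\!\big(\Lambda(t)/2\big)\,V^*(t,x).\tag{7}$$

*In particular, any two solutions satisfy $V_1\le\cosh^2(\Lambda(t)/2)\,V_2$.*

**Proof.** The first inequality holds because $V(t,x)$ is the cost of a control.

For the second, we may assume that $V^*>0$ everywhere. Indeed, adding $\varepsilon\exp\int_0^t\lambda_-$ to $g_0$ preserves (A3) and adds the same function to $V$ and $V^*$, and we can let $\varepsilon\downarrow0$ at the end. By Lemma 1, the hypothesis of Lemma 2 then holds with

$$\Theta=V\Big(\frac{R^*}{V^*}-\lambda\sqrt{1-V^*/V}\Big).$$

Fix $(t_0,x_0)$. Let $(y,u)$ be the pair generated from it by the feedback (4) with $V^*$ in place of $V$. This feedback is affine, so $y$ exists on $[t_0,T]$ and $|u|\le C(1+|B|)$. Put

$$a(s)=V(s,y(s)),\qquad a^*(s)=V^*(s,y(s)),\qquad Z=a/a^*,$$

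and abbreviate $L=L(s,s,y,u)$.

By (6), $da^*=(R^*-L)\,ds$. By Lemma 2, the continuous function $a$ has bounded variation, and $da\ge(\Theta-L)\,ds$ as measures. Since $L\ge0$ and $a\ge a^*$,

$$d\log Z\ge\Big[L\Big(\frac1{a^*}-\frac1a\Big)-\lambda\sqrt{1-1/Z}\Big]ds\ge-\lambda\sqrt{1-1/Z}\,ds.$$

For $\delta>0$, set $\Gamma(t)=\delta+\int_t^T\lambda\sqrt{1-1/Z}\,ds$. Because $Z(T)=1$, we have $\log Z\le\Gamma$. Consequently,

$$-\frac d{dt}\operatorname{arcosh}e^{\Gamma/2}=\frac{\lambda\sqrt{1-1/Z}}{2\sqrt{1-e^{-\Gamma}}}\le\frac\lambda2.$$

Integrating and letting $\delta\downarrow0$ gives $Z(t_0)\le\cosh^2(\Lambda(t_0)/2)$. ∎

**Remark 1.** Suppose that $L=\delta(s-t)L^0(s,x,v)$ and $K=\delta(T-t)K^0(x)$, where $L^0,K^0\ge0$ and $\delta$ is a positive $C^1$ discount function. Then (A3) holds with $\lambda(t)$ equal to the oscillation of the discount rate $-\delta'/\delta$ on $[0,T-t]$. For hyperbolic discounting, $\delta(s)=(1+\beta s)^{-1}$ for $s\ge0$, this gives $\Lambda(0)=\beta T-\log(1+\beta T)$. When $\beta T=1$, every solution is within $2.4\%$ of $V^*$, whatever the dimension and the dynamics.

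## 4 Sharpness of the bound

This section shows that both ends of (7) can be approached by solutions of one problem. The construction rests on a scalar family of solutions and on two sequences of auxiliary functions.

### 4.1 A reduced problem

By a *reduced problem* we mean

$$\dot y=B(s)u,\qquad J(t,x;u)=\int_t^T\big(|u|^2+2\langle\rho(t,s),u\rangle\big)ds,\tag{8}$$

where $B$ and $\rho$ are $C^\infty$ and $\rho(t,t)=0$. It satisfies all the assumptions of Peng and Wei (2023). Its equilibrium HJB equation is

$$W_t-\tfrac14|B^\top\nabla_xW|^2=2\int_t^T\langle\rho_t(t,s),\bar u(s,Y(s))\rangle\,ds,\qquad W(T,\cdot)=0,\tag{9}$$

with $\bar u=-\frac12B^\top\nabla_xW$. The solution given by the equilibrium Riccati equation is $W=0$.

Every regular solution of (9) defines an equilibrium. To see this, let $u^{\varepsilon,v}$ equal $v$ on $[t,t+\varepsilon)$ and follow the law $\bar u$ afterwards. By (2) and continuous dependence on the initial pair,

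$$J(t,x;u^{\varepsilon,v})=W(t+\varepsilon,y(t+\varepsilon))+\varepsilon\big(|v|^2-R(t,x)\big)+o(\varepsilon).$$

Hence (9) gives

$$\lim_{\varepsilon\downarrow0}\frac{J(t,x;u^{\varepsilon,v})-J(t,x;\bar u)}{\varepsilon}=|v-\bar u(t,x)|^2\ge0.$$

From now on, $\|\cdot\|$ denotes the norm of $L^2(t,T)$ in the variable $s$. We set

$$\mathcal L=\int_0^T\|\rho_t(t,\cdot)\|\,dt.$$

Reduced problems have three symmetries.

1. A translate in $x$ of a solution is a solution.
2. For $h>0$, the function $h^2W(t,x/h)$ solves the problem with weight $h\rho$. Controls, displacements and $\mathcal L$ are multiplied by $h$.
3. For $c>0$, the function $W(ct,x)$ solves the problem with coefficients $\sqrt c\,B(cs)$ and $\sqrt c\,\rho(ct,cs)$ on $[0,T/c]$. The quantities $\mathcal L$ and $\|\rho(0,\cdot)\|$ do not change.

**Lemma 3.** *Let $d>0$ be smooth, and let $\nu$ be continuous with $\nu(t)\ge\|\rho_t(t,\cdot)\|$. The cost*

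$$J(t,x;u)=\int_t^T|u(s)+\rho(t,s)|^2ds+d(t)^2\tag{10}$$

*satisfies (A3) with $\lambda_\pm=\big(\dot d\pm\sqrt{\dot d^2+\nu^2}\big)/d$. Its precommitment value is $d(t)^2$. Its solutions are $V=W+\|\rho(t,\cdot)\|^2+d(t)^2$, where $W$ solves (9).*

**Proof.** Write $e=\|u+\rho(t,\cdot)\|$. Two applications of the Cauchy–Schwarz inequality give

$$\Big|\dot J-\frac{\dot d}{d}J\Big|\le\frac{|\dot d|\,|d^2-e^2|+2\nu de}{d}\le\frac{\sqrt{\dot d^2+\nu^2}}{d}\,(d^2+e^2).$$

This is (A3). The minimum of (10) is attained at $u=-\rho(t,\cdot)$. Finally, (10) differs from (8) by the function $\|\rho(t,\cdot)\|^2+d(t)^2$ of $t$ alone. ∎

Apply Theorem 1 with constant $d$ and $\nu(t)=\|\rho_t(t,\cdot)\|$, and let $d\to\infty$. Since $d^2\sinh^2(\mathcal L/d)\to\mathcal L^2$, every solution of (9) satisfies

$$0\le W(0,x)+\|\rho(0,\cdot)\|^2\le\mathcal L^2.\tag{11}$$

### 4.2 A scalar family of solutions

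**Proposition 1.** *There are constants $\psi>0$ and $\kappa\ge1$, a weight $\rho^0\in C^\infty(\mathbb R^2)$, and a function $w(t,y,D)$ on $[0,1]\times\mathbb R\times[-1,1]$ with the following properties.*

*(i) $\rho^0(t,s)=0$ for $s\le\max\{t,1/2\}$, and $\rho^0_t(t,s)=0$ for $t\le1/4$.*

*(ii) For each $D$, the function $w(\cdot,\cdot,D)$ is a regular solution of (9) with $n=m=T=1$, $B=1$ and $\rho=\rho^0$. Moreover, $w$ is $C^\infty$ for $t<1$. The functions $w$, $w_t$ and the derivatives of $w$ in $(y,D)$ up to order two are bounded and continuous.*

*(iii) For $t\le1/4$, we have $w(t,y,D)=\psi+\kappa D^2$, and every closed-loop trajectory starting at time $t$ satisfies $Y(1)-Y(t)=D$.*

**Proof.** We prescribe the trajectories first and find the weight afterwards. The trajectories $X(t,\xi,\sigma)$ are labelled by their terminal position $\xi$ and depend on a parameter $\sigma\in\mathbb R$. We shall construct them together with a smooth kernel $\mathcal K$, independent of $(\xi,\sigma)$, such that

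$$X_{tt}X_\xi(t,\xi,\sigma)+\int_t^1\mathcal K(t,s)X_{s\xi}(s,\xi,\sigma)\,ds=0,\qquad t<1.\tag{12}$$

*Step 1: modes and time intervals.* List all triples $(\omega_j,a_j,\vartheta_j)$, $j\ge1$, with

$$\omega_j\in\{2^{n_1}3^{n_2}5^{n_3}7^{n_4}:n_i\ge0\},\qquad a_j\in\{0,\pm1,\pm3\},\qquad\vartheta_j\in\{0,\pi/2\},$$

in nondecreasing order of $\omega_j$. Define the modes

$$\Pi_j(\xi,\sigma)=\cos\big(\omega_j(\xi+a_j\sigma)+\vartheta_j\big).$$

For $j\ge0$, let $t_j=j/(j+1)$, $I_j=[t_j,t_{j+1}]$ and $\tau_j=|I_j|$. Counting exponents gives $j\le10(1+\log_2\omega_j)^4$, and hence

$$\tau_j^{-1}\le C(1+\log\omega_j)^8,\qquad j\ge1.\tag{13}$$

Choose $\alpha,\beta\in C_c^\infty(0,1)$, bounded by one in absolute value, as follows. The function $\beta$ is the sum of two bumps with disjoint supports. The function $\alpha$ equals $1$ near the first support and $-1$ near the second. Then

$$\alpha''\beta=0,\qquad(\alpha\beta)''=\alpha\beta'',\tag{14}$$

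and $\alpha',\beta',(\alpha\beta)'$ are linearly independent. So there is $\chi\in C_c^\infty(0,1)$ with

$$\int\chi\alpha'=\int\chi\beta'=0,\qquad\int\chi(\alpha\beta)'=1.$$

Put $\chi_j(s)=\chi((s-t_j)/\tau_j)$.

*Step 2: the motion on $I_j$ for $j\ge1$.* Let $\epsilon_j=\omega_j^{-1/2}/20$ and $\phi=\omega_j(\xi+a_j\sigma)$. With $\alpha,\beta$ evaluated at $(t-t_j)/\tau_j$, set

$$X=\xi+\frac{\epsilon_j}{\omega_j}\Big[\alpha\cos3\phi+\beta\cos(4\phi+\vartheta_j)-\tfrac32\epsilon_j\alpha\beta\sin(\phi+\vartheta_j)\Big].$$

Using (14), we obtain

$$X_\xi=1-3\epsilon_j\alpha\sin3\phi-4\epsilon_j\beta\sin(4\phi+\vartheta_j)-\tfrac32\epsilon_j^2\alpha\beta\cos(\phi+\vartheta_j),$$

$$X_{tt}=\frac{\epsilon_j}{\omega_j\tau_j^2}\Big[\alpha''\cos3\phi+\beta''\cos(4\phi+\vartheta_j)-\tfrac32\epsilon_j\alpha\beta''\sin(\phi+\vartheta_j)\Big].$$

In particular, $|X_\xi-1|\le1/2$, and

$$\int_{I_j}\chi_j(s)X_{s\xi}\,ds=-\tfrac32\epsilon_j^2\,\Pi_j.\tag{15}$$

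The product $X_{tt}X_\xi$ is a trigonometric polynomial in $\phi$ of degree at most eight. It has no constant term, because terms of equal frequency in the two factors are a sine and a cosine of the same angle.

It also has no term of frequency one. Such a term can arise only from the frequency pairs $(1,0)$, $(4,3)$ and $(3,4)$. The last pair contributes nothing, since $\alpha''\beta=0$. Apart from the common prefactor, the first two contribute

$$-\tfrac32\epsilon_j\alpha\beta''\sin(\phi+\vartheta_j)\qquad\text{and}\qquad+\tfrac32\epsilon_j\alpha\beta''\sin(\phi+\vartheta_j),$$

which cancel. Therefore

$$X_{tt}X_\xi=\sum_{i>j}c_{ji}(t)\,\Pi_i\quad\text{on }I_j.\tag{16}$$

The sum runs over the fourteen indices with $a_i=a_j$ and $\omega_i/\omega_j\in\{2,\dots,8\}$. Its coefficients are compactly supported in the interior of $I_j$ and satisfy

$$|c_{ji}^{(r)}|\le C_r\,\omega_j^{-3/2}\tau_j^{-2-r},\qquad r\ge0.\tag{17}$$

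*Step 3: the motion on $I_0=[0,1/2]$.* Take a nonzero $p_1\in C_c^\infty(1/4,1/2)$ with $|p_1|+|\dot p_1|\le1/2$, and let $p_2=-\dot p_1$. Define $\gamma$ by

$$\dot\gamma=\tfrac12(p_1\dot p_2-\dot p_1p_2),\qquad\gamma(1/2)=0,$$

and set

$$X=\xi+p_1(t)\cos(\xi+\sigma)+p_2(t)\cos(\xi-\sigma)+\gamma(t)\sin2\sigma.$$

Again $|X_\xi-1|\le1/2$. The mean of $X_{tt}X_\xi$ over $\xi$ is

$$\big(\ddot\gamma+\tfrac12\ddot p_1p_2-\tfrac12p_1\ddot p_2\big)\sin2\sigma=0.$$

Its other terms are sines and cosines of $\xi\pm\sigma$, $\xi\pm3\sigma$, $2\xi$ and $2(\xi\pm\sigma)$. Thus (16) also holds for $j=0$, with finitely many coefficients $c_{0i}\in C_c^\infty(1/4,1/2)$. We record that

$$D_0:=\int\dot\gamma=\int\dot p_1^2>0,\qquad\int\dot p_1\dot p_2=0.\tag{18}$$

Put $X(1,\xi,\sigma)=\xi$. Then $X$ is smooth for $t<1$, and each $X(t,\cdot,\sigma)$ is a diffeomorphism of $\mathbb R$. By (13), the functions $X-\xi$, $X_t$ and $X_{t\xi}$ tend to zero uniformly as $t\uparrow1$.

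*Step 4: the weight.* Define on $\mathbb R^2$

$$\mathcal K(t,s)=\sum_{j\ge0}\sum_{i>j}\frac{2}{3\epsilon_i^2}\,c_{ji}(t)\chi_i(s),\qquad\rho^0(t,s)=-\int_t^\infty\mathcal K(\tau,s)\,d\tau.$$

The terms with different $j$ have disjoint supports. For $j\ge1$, it follows from (13), (17) and $\omega_i\le8\omega_j$ that each derivative of the $j$th term is at most $C\omega_j^{-1/2}(1+\log\omega_j)^C$. Here $C$ depends only on the order of the derivative. Hence $\mathcal K$ and $\rho^0$ are $C^\infty$.

The kernel vanishes unless $1/4<t<s$ and $s>1/2$, which gives (i). Equations (15) and (16) give (12).

*Step 5: the solution.* Define $w$, for the moment as a function of $(t,y,\sigma)$, by

$$w(t,X(t,\xi,\sigma),\sigma)=\Omega(t,\xi,\sigma):=\int_t^1\big(X_s^2+2\rho^0(t,s)X_s\big)ds.$$

By (12),

$$\partial_t\Omega_\xi=-2X_tX_{t\xi}+2\int_t^1\mathcal KX_{s\xi}\,ds=-2\partial_t(X_tX_\xi).$$

Both $\Omega_\xi$ and $X_tX_\xi$ tend to zero as $t\uparrow1$, so $\Omega_\xi=-2X_tX_\xi$. Also, $\Omega_t=-X_t^2+2\int_t^1\mathcal KX_s\,ds$. At $y=X$ we therefore have

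$$w_y=-2X_t,\qquad w_{yy}=-\frac{2X_{t\xi}}{X_\xi},\qquad w_t=X_t^2+2\int_t^1\mathcal KX_s\,ds.\tag{19}$$

Thus the curves $X(\cdot,\xi,\sigma)$ are the closed-loop trajectories of $w$, and $w$ satisfies (9).

Let a bar denote the mean over $\xi\in[0,2\pi]$. We have $\rho^0(t,s)=0$ for $s\le1/2$, and $\overline{X_s}=0$ for $s\ge1/2$. Hence

$$\overline\Omega(t,\sigma)=\int_t^1\overline{X_s^2}\,ds,$$

and the integrand is independent of $\sigma$ for $s\ge1/2$. Together with the formula for $\Omega_\xi$, this shows that $w$ is smooth for $t<1$. It also shows that

$$w(t,y,\sigma)=w(t,y+a_j\sigma,0),\qquad t\in I_j,\ j\ge1.$$

By this identity and (19), the functions $w$, $w_t$ and the derivatives of $w$ in $(y,\sigma)$ up to order two tend to zero uniformly as $t\uparrow1$. They are periodic in $(y,\sigma)$, so they are bounded.

For $t\le1/4$, we have $X=\xi-D_0\sin2\sigma$ and $\Omega_\xi=0$. By (18),

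$$w=\overline\Omega=\psi+\kappa(D_0\sin2\sigma)^2,\qquad\kappa=D_0^{-2}\int\dot\gamma^2\ge1,$$

for a constant $\psi>0$. Finally, apply the second symmetry with $h=2/D_0$, which leaves $\kappa$ unchanged, and substitute $\sigma=\frac12\arcsin(D/2)$. This gives (ii) and (iii). ∎

**Remark 2.** The solutions in Proposition 1 are periodic in the state and are not constant in it at all times. They therefore contradict Theorems 3 and 4 of Peng and Wei (2023). In the proof of Proposition 3 of that paper, $R$ is written as a quadratic polynomial whose coefficients are computed along one trajectory. This expression is then used at other states and differentiated with the coefficients held fixed. That step presupposes that the coefficients do not depend on the trajectory. Their uniqueness result for the Riccati equation is not affected.

### 4.3 Two sequences of auxiliary functions

The idea behind the next proposition is as follows. There are $N$ selves, and self $k$ controls the coordinate $x_k$. Whatever part of a quota $r_k^2$ of waste she does not produce is left to her successors. The ideal actions of consecutive selves differ by $\Delta$, so an action of size $r$ by one self looks like an action of size $r+\Delta$ to her predecessor. The radius $r_k$ can therefore grow by $\Delta$ with each step backward in time.

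Write $e_k$ for the coordinate vectors of $\mathbb R^N$, and $\partial_k=\partial/\partial x_k$.

**Proposition 2.** *Let $N\ge2$, $\Delta=1/N$ and $\delta>0$. There are nonnegative $v_1,\dots,v_N\in C_c^\infty(\mathbb R^N)$, with $\sup\partial_k^2v_k<2$ and $\max v_1>1-\delta$, such that the functions*

$$f_k(x)=\max_{\xi\in\mathbb R}\{v_k(x+\xi e_k)-\xi^2\}\tag{20}$$

*satisfy*

$$|f_{k-1}-v_k+\Delta\,\partial_kv_k|\le2\Delta^2\quad(2\le k\le N),\qquad0\le f_N\le2\Delta^2.\tag{21}$$

**Proof.** Starting from $r_1=1$, define

$$\varrho_k=\sqrt{(r_k^2-x_k^2)_+},\qquad r_{k+1}=(\varrho_k-\Delta)_+.$$

For $2\le k\le N$, the function $r_k$ depends only on $(x_1,\dots,x_{k-1})$. It is continuous and compactly supported in these variables, and $r_k\le1-(k-1)\Delta$.

Let $\mu\in(0,1)$. Starting from $z_{N+1}=0$, define

$$\zeta_k=\sqrt{x_k^2+z_{k+1}^2+\mu^2},\qquad z_k=\zeta_k+\Delta\Big(1-\frac{x_k}{\zeta_k}\Big).$$

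These are smooth functions of $(x_k,\dots,x_N)$, and $z_k\ge\zeta_k\ge|(x_k,\dots,x_N)|$.

We first consider $\hat v_k=(r_k-\zeta_k)_+^2$ and its transform $\hat f_k$ under (20). For $r,z\ge0$, $a\in\mathbb R$ and $\varrho=\sqrt{(r^2-a^2)_+}$, we claim that

$$\max_{\xi}\Big\{\big(r-\sqrt{\xi^2+z^2}\big)_+^2-(\xi-a)^2\Big\}=(\varrho-z)_+^2.\tag{22}$$

The first term in braces is the squared distance from $(\xi,z)$ to the complement of the open disc of radius $r$. This complement contains $(a,\max\{\varrho,z\})$, which proves the inequality "$\le$". Equality is attained at $\xi=a$ if $z\ge\varrho$, and at $\xi=az/\varrho$ if $z<\varrho$.

By (22),

$$\hat f_k=\Big(\varrho_k-\sqrt{z_{k+1}^2+\mu^2}\Big)_+^2.$$

Thus $\hat f_N\le\Delta^2$, and $|\hat f_{k-1}-(\varrho_{k-1}-z_k)_+^2|\le2\mu$.

For $k\ge2$, put $p=\varrho_{k-1}-\Delta-\zeta_k$ and $c=x_k/\zeta_k\in[-1,1]$. Then

$$\hat v_k=p_+^2,\qquad\partial_k\hat v_k=-2cp_+,\qquad\varrho_{k-1}-z_k=p+\Delta c.$$

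The derivative of $p\mapsto p_+^2$ is $2$-Lipschitz, so Taylor's formula gives

$$|\hat f_{k-1}-\hat v_k+\Delta\,\partial_k\hat v_k|\le\Delta^2+2\mu.$$

We now smooth these functions. Choose $\Psi\in C^\infty(\mathbb R)$ with $\Psi=0$ on $(-\infty,0]$, $0\le\Psi''\le2(1-\mu)$, and

$$|\Psi(p)-p_+^2|+|\Psi'(p)-2p_+|\le C\mu\quad\text{for }p\le2.$$

Let $\tilde r_1=1$. For $k\ge2$, choose $\tilde r_k\in C_c^\infty(\mathbb R^{k-1})$ with $|\tilde r_k-r_k|\le\mu$. Then $v_k=\Psi(\tilde r_k-\zeta_k)$ is nonnegative, smooth and compactly supported. Since $\zeta_k$ is convex and $1$-Lipschitz in $x_k$,

$$\partial_k^2v_k=\Psi''\,(\partial_k\zeta_k)^2-\Psi'\,\partial_k^2\zeta_k\le2(1-\mu).$$

Moreover, $|v_k-\hat v_k|+|\partial_kv_k-\partial_k\hat v_k|\le C\mu$. The transform (20) does not increase distances in the supremum norm, so (21) holds for small $\mu$.

It remains to estimate $\max v_1$. Choose $x_N,\dots,x_1$ in this order by $x_k=\sqrt{\eta_k}$, where $\eta_k=(z_{k+1}^2+\mu^2)^{1/2}$. At this point,

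$$\zeta_k=\sqrt{\eta_k+\eta_k^2},\qquad z_k=\zeta_k+\Delta\big(1-(1+\eta_k)^{-1/2}\big).$$

By downward induction, all these numbers tend to zero with $\mu$. Hence $\max v_1\ge\Psi(1-\zeta_1)>1-\delta$ for small $\mu$. ∎

### 4.4 An exact solution with almost maximal range

**Proposition 3.** *There is an absolute constant $C$ with the following property. For every $N\ge2$ there is a reduced problem with $n=m=2N$ such that*

$$\mathcal L\le1+CN^{-1/3},\qquad\|\rho(0,\cdot)\|^2\le CN^{-2/3}.\tag{23}$$

*This problem has a regular solution $W$ for which $W(0,\cdot)$ takes every value in $[CN^{-2/3},1]$.*

**Proof.** Let $\psi,\kappa,\rho^0,w$ be as in Proposition 1. Set

$$T=2N,\quad\Delta=N^{-1},\quad\Delta'=N^{-7/6},\quad h_1=2N^{-1/3},\quad h_k=N^{-5/6}\ \ (2\le k\le N).$$

Then $\sum_kh_k^2\le5N^{-2/3}$. Let

$$c_N=\psi\sum_kh_k^2+2\kappa N^{-2/3},$$

and take $v_k,f_k$ from Proposition 2 with $\delta=c_N$.

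*Step 1: the problem.* Choose smooth functions as follows.

- For $1\le k\le N$, let $B_k\in C_c^\infty(2k-2,2k-1)$ with $\int B_k^2=1$.
- Let $0\le B_0\le1$, with $B_0=0$ on $[0,T-1]$ and $B_0=1$ on $[T-3/4,T]$.
- For $2\le k\le N$, let $\theta_k$ be nonincreasing from $1$ to $0$, with $\dot\theta_k\in C_c^\infty(2k-3,2k-2)$. Let $\theta_1=0$.

The state is $(x,y)\in\mathbb R^N\times\mathbb R^N$ and the control is $(u',u'')$. The dynamics are

$$\dot x_k=B_k(s)u_k',\qquad\dot y_k=B_0(s)u_k''.$$

The weight $\rho=(\rho',\rho'')$ is given by

$$\rho_k'(t,s)=\Delta\,\theta_k(t)B_k(s),$$

$$\rho_k''(t,s)=\Delta'\theta_k(t)B_0(s)+h_k\,\rho^0(t-T+1,\,s-T+1).$$

It is smooth, and $\rho(t,t)=0$.

On $[2k-3,2k-2]$ we have $\|\rho_t(t,\cdot)\|\le|\dot\theta_k|\,(\Delta^2+\Delta'^2)^{1/2}$. On $[2k-2,2k-1]$ we have $\rho_t=0$. The interval $[T-1,T]$ contributes $C(\sum h_k^2)^{1/2}$ to $\mathcal L$. Therefore

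$$\mathcal L\le(1+N^{-1/3})^{1/2}+CN^{-1/3},\qquad\|\rho(0,\cdot)\|^2\le N\Delta^2+2N\Delta'^2+C\sum_kh_k^2.$$

This proves (23).

*Step 2: the moves of the coordinates $x_k$.* For $\tau\in[0,1]$, let

$$\Phi_k^\tau(x)=x-\tfrac\tau2\,\partial_kv_k(x)\,e_k.$$

Since $\sup\partial_k^2v_k<2$, this is a smooth diffeomorphism. It equals the identity outside a compact set. Define $F_k$ by

$$F_k(\tau,\Phi_k^\tau(x))=v_k(x)-\tfrac\tau4(\partial_kv_k(x))^2.$$

Differentiating in $x_k$ and then in $\tau$ gives

$$\partial_kF_k(\tau,\Phi_k^\tau(x))=\partial_kv_k(x),\qquad\partial_\tau F_k=\tfrac14(\partial_kF_k)^2.\tag{24}$$

Clearly $F_k(0,\cdot)=v_k$. We also have $F_k(1,\cdot)=f_k$. Indeed, at the point $\Phi_k^1(x)$ the expression maximized in (20) is strictly concave in $\xi$, with critical point $\xi=\frac12\partial_kv_k(x)$. In particular, $f_k\in C_c^\infty(\mathbb R^N)$.

*Step 3: the displacements of the coordinates $y_k$.* For $k\ge2$, define $D_k\in C_c^\infty(\mathbb R^N)$ by

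$$2\Delta'\,D_k\circ\Phi_N^1\circ\cdots\circ\Phi_k^1=f_{k-1}-v_k+\Delta\,\partial_kv_k.\tag{25}$$

By (21), $|D_k|\le\Delta^2/\Delta'=h_k$. Next define

$$D_1=\Big(2N^{-2/3}+\frac{f_N}{\kappa}-\sum_{k\ge2}D_k^2\Big)^{1/2}.\tag{26}$$

The expression under the root lies in $[N^{-2/3},4N^{-2/3}]$. So $D_1$ is smooth, is constant outside a compact set, and satisfies $|D_1|\le h_1$.

*Step 4: the solution.* Define $W(t,x,y)$ by

$$W=\begin{cases}c_N+F_k\big(\int_0^tB_k^2,\;x\big),&t\in[2k-2,2k-1],\ 1\le k\le N,\\[3pt] c_N+v_k(x)+\theta_k(t)\big(f_{k-1}(x)-v_k(x)\big),&t\in[2k-3,2k-2],\ 2\le k\le N,\\[3pt] \sum_{k=1}^Nh_k^2\,w\big(t-T+1,\;y_k/h_k,\;D_k(x)/h_k\big),&t\in[T-1,T].\end{cases}$$

On $[T-1,T-3/4]$, Proposition 1(iii) and (26) show that the third expression equals

$$\psi\sum_kh_k^2+\kappa\sum_kD_k(x)^2=c_N+f_N(x).$$

Thus the expressions agree at every junction, and $W$ is independent of $t$ near each junction. By Proposition 1(ii), $W$ has the smoothness and the bounds required in Definition 2. We verify (9) on the three kinds of interval.

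On $[T-1,T]$, the variable $x$ is frozen. Before $T-3/4$, the control and both sides of (9) vanish. After that time the problem splits into $N$ rescaled copies of the scalar problem, so (9) follows from Proposition 1. The net displacement of $y_k$ over $[T-1,T]$ is $D_k(x)$, whatever the value of $y$.

On $[2k-2,2k-1]$, only $x_k$ can move, and $\rho_t=0$. Equation (9) becomes $W_t=\frac14B_k^2(\partial_kW)^2$, which holds by (24). Also by (24), the closed-loop flow across this interval is $\Phi_k^1$.

On $[2k-3,2k-2]$, the state does not move. Along the closed-loop trajectory from $(t,x,y)$,

$$\int_t^TB_ku_k'\,ds=-\tfrac12\partial_kv_k(x),\qquad\int_t^TB_0u_k''\,ds=D_k\circ\Phi_N^1\circ\cdots\circ\Phi_k^1(x).$$

By (25), the right-hand side of (9) is therefore

$$\dot\theta_k\big(-\Delta\,\partial_kv_k+2\Delta'D_k\circ\Phi_N^1\circ\cdots\circ\Phi_k^1\big)=\dot\theta_k\,(f_{k-1}-v_k)=W_t.$$

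Hence $W$ is a regular solution. Finally, $W(0,x,y)=c_N+v_1(x)$. The function $v_1$ is continuous, vanishes at some point, and exceeds $1-c_N$ at another. So $W(0,\cdot)$ takes every value in $[c_N,1]$, and $c_N\le CN^{-2/3}$. ∎

### 4.5 Sharpness

We can now show that the constant in Theorem 1 cannot be lowered, even when two regular solutions of the same problem are compared.

**Theorem 2.** *Let $T,\Lambda>0$ and $0<\varepsilon<1$. There is a problem of the form (10), with $C^\infty$ coefficients and $n=m\le C_\Lambda\varepsilon^{-3}$, that satisfies (A1)–(A3) with $\Lambda(0)=\Lambda$ and has the following properties.*

*(i) $V^*(0,\cdot)=1$, and the Riccati solution $V_0$ satisfies $V_0(0,\cdot)\le1+\varepsilon$.*

*(ii) For every $x_0\in\mathbb R^n$ and every $c\in[1+\varepsilon,\ \cosh^2(\Lambda/2)-\varepsilon]$, there is a regular solution $V$ with $V(0,x_0)=c$. Its feedback (4) is an equilibrium control law.*

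*Consequently,*

$$\sup\frac{V_1(0,x)}{V_2(0,x)}=\cosh^2(\Lambda/2),$$

*where the supremum is over all dimensions, all problems satisfying (A1)–(A3) with $\Lambda(0)\le\Lambda$, all pairs of solutions, and all $x$ with $V_2(0,x)>0$. The supremum is unchanged if only smooth coefficients and regular solutions are allowed.*

**Proof.** Take the problem and the solution $W$ of Proposition 3, and rescale time so that the horizon is $T$. With $C$ as in that proposition, let

$$h=\frac{\sinh(\Lambda/2)}{1+2CN^{-1/3}}.$$

Then $h\mathcal L<\sinh(\Lambda/2)$. Since $t\mapsto\|\rho_t(t,\cdot)\|$ is continuous, there is a smooth function $\nu$ with

$$\nu(t)\ge h\|\rho_t(t,\cdot)\|,\qquad\int_0^T\nu=\sinh(\Lambda/2).$$

Set

$$\ell(t)=\int_t^T\nu,\qquad d(t)=\sqrt{\cosh^2(\Lambda/2)-\ell(t)^2}.$$

Then $d(0)=1$ and $\dot d=\ell\nu/d$.

Consider (10) with the weight $h\rho$. By Lemma 3, it satisfies (A3) with $\lambda=2\nu\cosh(\Lambda/2)/d^2$. Hence

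$$\Lambda(0)=\int_0^{\sinh(\Lambda/2)}\frac{2\cosh(\Lambda/2)}{\cosh^2(\Lambda/2)-\ell^2}\,d\ell=\Lambda,\qquad V^*(0,\cdot)=1.$$

The Riccati solution is $V_0(t,x)=d(t)^2+h^2\|\rho(t,\cdot)\|^2$. By (23),

$$1\le V_0(0,\cdot)\le1+Ch^2N^{-2/3}.$$

For every $x_1\in\mathbb R^n$, the function

$$V(t,x)=V_0(t,x)+h^2W\big(t,(x-x_1)/h\big)$$

is a regular solution. It defines an equilibrium by Section 4.1. As $x_1$ varies, $V(0,x_0)$ takes every value in $[1+2Ch^2N^{-2/3},\ 1+h^2]$. Since

$$1+h^2=\cosh^2(\Lambda/2)-O_\Lambda(N^{-1/3}),$$

taking $N$ of order $\varepsilon^{-3}$ proves (i) and (ii). The value of the supremum follows from these statements and Theorem 1 by letting $\varepsilon\downarrow0$. ∎

**Remark 3.** There is also an additive version, which needs no constant terms in the cost. By (11), any two solutions of a reduced problem satisfy $|W_1(0,x)-W_2(0,x)|\le\mathcal L^2$. Proposition 3, with $W_2=0$, shows that the constant $1$ in front of $\mathcal L^2$ is the best one valid in all dimensions.

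## 5 Concluding remarks

The equilibrium HJB equation of a deterministic LQ problem need not have a unique classical solution, however short the horizon and however small $\Lambda>0$ may be. Under (A1)–(A3), it does determine the equilibrium value up to the factor $\cosh^2(\Lambda/2)$, and no smaller factor works in every dimension.

Two questions remain open. The first is the optimal factor in a fixed dimension. Rescaling Proposition 1 and applying Lemma 3 with $d=1$ shows that the order $\Lambda^2$ of the relative gap, for small $\Lambda$, is already attained in dimension one. Our proof of the exact constant needs the dimension to grow. The second question is the optimal factor for a prescribed scalar discount function, for which Remark 1 gives only an upper bound.
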